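# THE CRITICAL LOGARITHMIC TOLERANCE OF A SMEARED GRADIENT ALGORITHM FOR COERCIVE CONVEX FUNCTIONS OF $n\ge3$ VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the descent algorithm of Zhang and Tian with its test $\|\eta\|\ge\varepsilon$ replaced, for small $\varepsilon$, by $\|\eta\|\ge\varepsilon\log^q(1/\varepsilon)$. For $n\ge3$, all admissible infinite runs converge on all convex functions on $R^n$ with bounded level sets if and only if
$$q>\frac12-\frac1{2+\lfloor (n-1)^2/4\rfloor}.$$
With the original test, the same property holds if and only if $n\le2$.

## §1. Introduction

Descent methods that combine subgradients from a ball of radius $\varepsilon$ go back to Goldstein [2]; see also Polak, Mayne and Wardi [3]. They reduce the radius when the combined vector is shorter than a tolerance $\varphi(\varepsilon)$. The theorem of Zhang and Tian [1], like the basic theorem on gradient sampling [4], says that accumulation points are stationary. We ask whether this can be improved to convergence of the whole sequence, at least for convex functions. Two tolerances occur in [1]: $\sqrt{\delta\varepsilon}$ in its formula (2.2), and $\varepsilon$ in Step 4 of its algorithm. They lead to different answers.

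Kong and Lewis [5] also compare the shortest smeared gradient with $\varepsilon$, and obtain rates under growth conditions that isolate the minimizer. Gebken [6] estimates the speed of sequences that are assumed to converge. When there are many minimizers, the usual tool is the quasi-Fejér argument [7, 8]. By itself it gives convergence for $\varphi(\varepsilon)=\varepsilon\log^q(1/\varepsilon)$ with $q>1/2$. Nonconvergent sequences are known for other methods, including exact line search on convex functions [9] and the subgradient method on path-differentiable functions [10].

We determine the critical exponent in every dimension $n\ge3$. Put
$$p_n=1+\frac12\Big\lfloor\frac{(n-1)^2}4\Big\rfloor,\qquad q_n=\frac12\Big(1-\frac1{p_n}\Big),$$
so that $q_3=1/6$, $q_4=1/4$, $q_5=1/3$ and $q_6=3/8$. On convex functions with bounded level sets, all infinite runs converge when $q>q_n$, and there is a counterexample when $q\le q_n$. We know of no earlier determination of this exponent in a prescribed dimension. The counterexample uses the free choice of the initial polytope in Step 2 of [1]. It makes no assertion about the variant that always takes the shortest vector of the entire smeared gradient.

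The main step is a counting lemma. Its proof uses the nets on an enclosing sphere of Dudley [11] and Bronshteyn and Ivanov [12], within an induction on scale and dimension patterned after Bourgain and Guth [13]. We first fix some notation.

**Definition 1.1.** For convex $f:R^n\to R$, the $\varepsilon$-smeared gradient is
$$\partial_\varepsilon f(x)=\mathrm{co}\bigcup_{\|y-x\|\le\varepsilon}\partial f(y).$$
Given $\varepsilon_0>0$ and $\nu\in(0,1)$, we write $\varepsilon_k=\varepsilon_0\nu^k$ and $\mathcal E=\{\varepsilon_k:k\ge0\}$.

**Proposition.**

1. Every $g\in\partial_\varepsilon f(x)$ is a convex combination of $n+1$ subgradients taken within distance $\varepsilon$ of $x$.
2. If $f$ is $L$-Lipschitz on a neighborhood of that ball, then for all $z$,
$$\langle g,x-z\rangle\ge f(x)-f(z)-2L\varepsilon.\tag{1.1}$$
3. For a convex body $Q=-Q$ in $R^m$, there is a centered ellipsoid $E$ with $E\subset Q\subset\sqrt m\,E$.
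4. If $Q\subset Q'$ are two such bodies and $\mathrm{vol}\,Q'\le2\,\mathrm{vol}\,Q$, then $Q'\subset C_mQ$.

Parts 1–3 are Carathéodory's theorem, the averaged subgradient inequality, and John's theorem [14]. For part 4, make $E$ the unit ball. A point of norm $R$ in $Q'$ then forces $\mathrm{vol}\,Q'\ge c_mR$.

## §2. Several Lemmas

The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $0\le d\le n-1$, $m=n-d$ and $e>0$. A *$d$-chain with margin $e$* is a finite sequence whose $j$-th term consists of vectors
$$\xi_j\in R^d,\qquad y_{ja},u_{ja}\in[-1,1]^m,\qquad \tau_{ja}\in R^d\qquad(a=0,\dots,n),$$
such that
$$\sum_a\tau_{ja}=0,\tag{2.1}$$
$$\langle u_{ja},y_{la}\rangle+\langle\tau_{ja},\xi_l\rangle\le0\quad\text{for all }a\text{ and all }l<j,\tag{2.2}$$
$$\sum_a\langle u_{ja},y_{ja}\rangle\ge e.\tag{2.3}$$
Let $N_d(e)$ be the supremum of the lengths of these chains, and put $N_{-1}=0$. A subsequence of a chain is again a chain.

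**Lemma 1.** *For every $p>p_n$ there is a constant $C$ such that $N_d(e)\le Ce^{-p}$ for $0<e\le1$ and $0\le d\le n-1$.*

*Proof.* For $l<j$, (2.1)–(2.3) give $\sum_a\langle u_{ja},y_{ja}-y_{la}\rangle\ge e$. The tuples $(y_{ja})_a$ are therefore uniformly separated in a cube, and $N_d(e)$ is finite.

Put $Q_j=\mathrm{co}\{\pm\xi_l:l\le j\}$. For $l<j$, the numbers $\langle\tau_{ja},\xi_l\rangle$ are at most $m$ and have sum zero. Hence
$$|\langle\tau_{ja},\xi\rangle|\le C\quad\text{for }\xi\in Q_{j-1}.\tag{2.4}$$

We shall prove that, for $0<H<1/2$,
$$N_d(e)\le CH^{-p_n}\log^{2n+2}(1/H)\,N_d\Big(\frac e{CH}\Big)+C_H\Big(1+N_{d-1}\Big(\frac e{C_H}\Big)\Big),\tag{2.5}$$
where $C$ depends only on $n$, and $C_H$ only on $n$ and $H$.

(i) *Reduction to $d+1$ nonzero functionals.* For each $j$, maximize $\sum_a\lambda_a\langle u_{ja},y_{ja}\rangle$ over the polytope
$$\lambda\ge0,\qquad\sum_a\lambda_a=1,\qquad\sum_a\lambda_a\tau_{ja}=0.$$
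Equal weights are feasible, and an optimal vertex has at most $d+1$ nonzero entries. Multiply $(u_{ja},\tau_{ja})$ by the entries of such a vertex. We obtain a chain with margin $e/(n+1)$ in which, for each $j$, at most $d+1$ of the $u_{ja}$ are nonzero.

(ii) *Irregular indices.* Call $j$ *regular* if, for all $a$,
$$\langle u_{ja},y_{la}\rangle\le H\quad(l\le j),\qquad\langle u_{ja},y_{ja}\rangle\ge-H.\tag{2.6}$$
Partition $[-1,1]^m$ into cubes of side at most $\delta=cH$. Call $j$ *new* if, for some $a$, the cube containing $y_{ja}$ contains no $y_{la}$ with $l<j$. The first index is new, and there are at most $C_H$ new indices. Fix a new index $j_0$, and let $J$ consist of the indices after $j_0$ and before the next new one, if any.

Suppose that $j\in J$ and $Q_{j_0}\subset\delta Q_{j-1}$. By (2.2) and (2.4), $\langle u_{ja},y_{la}\rangle\le C\delta$ for $l\le j_0$. No further cube has been visited, so this holds for all $l\le j$ with a larger $C$. Then (2.3) gives $\langle u_{ja},y_{ja}\rangle\ge-nC\delta$. Thus $j$ is regular if $c$ is small.

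If the inclusion fails somewhere in $J$, then $d\ge1$. Let $j_1$ be the last index of $J$ at which it fails. By separation, there are $z\in Q_{j_0}$ and a linear form $\omega$ with $\omega(z)>\delta$ and $|\omega|\le1$ on $Q_{j_1-1}$. For $j_0<j<j_1$, make the following changes:

- Append the coordinate $\omega(\xi_j)$ to $y_{ja}$.
- Append the coordinate $\langle\tau_{ja},z\rangle/\omega(z)$ to $u_{ja}$.
- Replace $\xi_j$ by $\xi_j-z\,\omega(\xi_j)/\omega(z)\in\ker\omega$, and $\tau_{ja}$ by its orthogonal projection on $\ker\omega$.

Condition (2.1) persists, and the left sides of (2.2) and (2.3) are unchanged. By (2.4), the new coordinate of $u_{ja}$ is at most $C/\delta$ in absolute value. Dividing $(u_{ja},\tau_{ja})$ by $C/\delta$ gives a $(d-1)$-chain with margin $e/C_H$. So the second term of (2.5) bounds the number of irregular indices.

(iii) *Regular indices.* We divide these into classes such that
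$$|\langle u_{ja},y_{la}\rangle|\le CH\quad\text{for all }a\text{ and all }j,l\text{ in the same class}.\tag{2.7}$$

For each $a$, record whether $\pi_{ja}=\|y_{ja}\|_\infty$ is at most $H$. If it is not, record its dyadic interval, and the position and sign of a coordinate of largest absolute value. After the corresponding signed permutation of coordinates, write
$$y_{ja}=\pi_{ja}(1,y'_{ja}),\qquad u_{ja}=(u^0_{ja},u'_{ja}).$$
Record also whether $\|u'_{ja}\|\le H$ and, if not, its dyadic interval. There are at most $C\log^{2n+2}(1/H)$ possible records. Fix one.

If $\pi_{ja}\le H$, then (2.7) is immediate for this $a$. Otherwise $\pi_{la}/\pi_{ja}\le2$, so (2.6) gives
$$\big|\langle u_{ja},y_{la}\rangle-\pi_{la}\langle u'_{ja},y'_{la}-y'_{ja}\rangle\big|=\frac{\pi_{la}}{\pi_{ja}}|\langle u_{ja},y_{ja}\rangle|\le2H.\tag{2.8}$$
This proves (2.7) when $\|u'_{ja}\|\le H$. Call the remaining values of $a$ *active*. There are at most $d+1$ of them by (i), and none if $m=1$.

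For active $a$, let $H_a$ be $H$ divided by the product of the lower ends of its two dyadic intervals. Then $H_a\ge cH$. With $v_{ja}=u'_{ja}/\|u'_{ja}\|$, (2.6) and (2.8) give
$$\langle v_{ja},y'_{la}-y'_{ja}\rangle\le3H_a\qquad(l<j).\tag{2.9}$$
The ray $y'_{ja}+\rho v_{ja}$, $\rho\ge0$, meets the centered sphere of radius $\sqrt m+1$ in $R^{m-1}$ at some $\rho_{ja}\in[1,C]$. This sphere has a $\sqrt{H_a}$-net with at most $CH^{-(m-2)/2}$ points. Record a net point $o_a$ nearest to the intersection. Finally, record the integer part of
$$\sum_{a\text{ active}}V_{ja},\qquad\text{where }V_{ja}=\|o_a-y'_{ja}\|^2/H_a.$$
It takes at most $C/H$ values.

A class consists of the indices for which all records agree. Since $(m-2)+(d+1)=n-1$, we have $1+(m-2)(d+1)/2\le p_n$. Hence there are at most $CH^{-p_n}\log^{2n+2}(1/H)$ classes.

For $j,l$ in one class and active $a$, put $\Delta_a=y'_{la}-y'_{ja}$. Expanding the square, we get
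$$H_a(V_{la}-V_{ja})=\|\Delta_a\|^2-2\rho_{ja}\langle v_{ja},\Delta_a\rangle+\vartheta,\tag{2.10}$$
where $|\vartheta|\le2\sqrt{H_a}\|\Delta_a\|\le\frac12\|\Delta_a\|^2+2H_a$. If $l<j$, then (2.9) yields
$$V_{la}-V_{ja}\ge\frac{\|\Delta_a\|^2}{2H_a}-C.$$
The left sides have sum at most 1. Therefore $|V_{la}-V_{ja}|\le C$ and $\|\Delta_a\|^2\le CH_a$ for every active $a$. Both bounds are symmetric in $j$ and $l$. So (2.10) gives $|\langle v_{ja},\Delta_a\rangle|\le CH_a$ for either order of $j$ and $l$, and (2.8) gives (2.7).

(iv) *Rescaling a class.* For each $a$, choose among the vectors $y_{la}$ of the class a basis of their span with maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis. Replace $y_{ja}$ by its coordinate vector, and $u_{ja}$ by its inner products with the basis vectors, padding both with zeros. The products $\langle u_{ja},y_{la}\rangle$ do not change. By (2.7) we may now divide $(u_{ja},\tau_{ja})$ by $CH$, obtaining a $d$-chain with margin $e/(CH)$. This proves (2.5).

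We finish by induction on $d$. Fix $H$ so small that, with $C$ as in (2.5),
$$\gamma=CH<1,\qquad CH^{-p_n}\log^{2n+2}(1/H)\,\gamma^p\le\tfrac12.$$
The function $M(e)=e^pN_d(e)$ is bounded on $[\gamma,1]$. By (2.5) and the bound for $N_{d-1}$, it satisfies $M(e)\le\frac12M(e/\gamma)+C'$ for $e\le\gamma$. Hence it is bounded on $(0,1]$. ∎

The next two lemmas measure how far a step can point away from a minimizer. In both, $D>0$ is fixed, $f:R^n\to R$ is convex, and for some $b>0$,
$$f\ge0,\qquad f(0,\dots,0,s)=0\quad\text{for }|s|\le b.\tag{2.11}$$
Let $L$ be a Lipschitz constant of $f$ on the centered ball of radius $D+2\varepsilon_0$.

**Lemma 2.** *Let $n\ge2$, and put*
$$E_k=\sup\{-\langle g,x\rangle/\varepsilon_k:\ \|x\|\le D,\ g\in\partial_{\varepsilon_k}f(x),\ \|g\|\le k\varepsilon_k\}.$$
*For every $p>p_n$ there is a constant $C$ such that, for all large $K$,*
$$\sum_{K\le k<2K}E_k\le CK^{1-1/p}\log^2K.$$

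*Proof.* We have $0\le E_k\le2L$, by the choice $x=g=0$ and by (1.1). It suffices to show that
$$\#\{k\in[K,2K):E_k>e\}\le Ce^{-p}\log^2K\qquad(1/K\le e\le1).\tag{2.12}$$
Indeed, we can then integrate over $e$, using the trivial bound $K$ for $e\le K^{-1/p}$.

Split the levels counted in (2.12) into $O(\log K)$ residue classes, so that the radii $r_1>r_2>\cdots$ in each class satisfy $r_{j+1}\le K^{-4}r_j$. Fix a class. For each $r_j$ choose $x_j,g_j$ witnessing $E_k>e$, and write $g_j$ as a convex combination
$$g_j=\sum_{a=0}^n\lambda_{ja}g_{ja},\qquad g_{ja}\in\partial f(x_j+r_jv_{ja}),\quad\|v_{ja}\|\le1.$$
Put
$$z_{ja}=f(x_j+r_jv_{ja})/r_j,\qquad c_{ja}=\langle g_{ja},x_j+r_jv_{ja}\rangle-r_jz_{ja}.$$
The subgradient inequality reads
$$\langle g_{ja},x\rangle-f(x)\le c_{ja}\quad\text{for all }x.\tag{2.13}$$
By (2.11), $c_{ja}\ge b|g_{ja}^{(n)}|$, where the superscript denotes the last coordinate. Moreover,
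$$e<-\langle g_j,x_j\rangle/r_j=\sum_a\lambda_{ja}\big(\langle g_{ja},v_{ja}\rangle-z_{ja}-c_{ja}/r_j\big).\tag{2.14}$$
It follows that $\lambda_{ja}c_{ja}\le Lr_j$ and $\min_az_{ja}\le L$. The latter gives $0\le z_{ja}\le3L$ for all $a$.

Let a prime now denote the first $n-1$ coordinates, and set
$$\xi_j=x_j'/r_j,\qquad w_{ja}=\lambda_{ja}g'_{ja}-g'_j/(n+1).$$
Then $\sum_aw_{ja}=0$ and $\|\lambda_{ja}g_{ja}-(w_{ja},0)\|\le CKr_j$. Taking $x=x_l+r_lv_{la}$ in (2.13) and multiplying by $\lambda_{ja}/r_l$, we obtain
$$\langle w_{ja},\xi_l+v'_{la}\rangle-\lambda_{ja}z_{la}\le CKr_j/r_l\le CK^{-3}\qquad(l<j).\tag{2.15}$$
Since $r_j\le\varepsilon_K$ is exponentially small in $K$, (2.14) gives
$$\sum_a\big(\langle w_{ja},v'_{ja}\rangle-\lambda_{ja}z_{ja}\big)\ge e/2.\tag{2.16}$$

Let $B$ be the unit ball of $R^{n-1}$, and let $Q_j=\mathrm{co}(B\cup\{\pm\xi_l:l\le j\})$. As in (2.4), $|\langle w_{ja},\cdot\rangle|\le C$ on $Q_{j-1}$. Group the indices by the dyadic interval containing $\mathrm{vol}(Q_j\cap K^3B)$. This gives $O(\log K)$ groups of consecutive indices. In a group $[j_0,j_1]$, part 4 of the Proposition shows that
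$$|\langle w_{ja},\cdot\rangle|\le C\quad\text{on }Q_{j_1}\cap K^3B\qquad(j_0<j\le j_1).$$

Take orthonormal coordinates along the axes of John's ellipsoid of $Q_{j_1}$, and let $\sigma_h$ be its semiaxes. For these $j$,
$$|w_{ja}^{(h)}|\le C/\min\{\sigma_h,K^3\},\qquad|(\xi_j+v'_{ja})^{(h)}|\le C\sigma_h.$$
Call $h$ *long* if $\sigma_h>K^3$, and *short* otherwise. Let $d$ be the number of long coordinates. With $\delta=ce$, define bounded vectors in $R^{n-d}$ by
$$y_{ja}=\Big(\big((\xi_j+v'_{ja})^{(h)}/\sigma_h\big)_{h\text{ short}},\ z_{ja}+\delta\Big),\qquad u_{ja}=\Big(\big(\sigma_hw_{ja}^{(h)}\big)_{h\text{ short}},\ -\lambda_{ja}-\delta\Big).$$
For the vectors $\xi_j,\tau_{ja}$ of Definition 2.1, take the long parts of $\xi_j,w_{ja}$.

Then (2.1) holds. By (2.15), the left side of (2.2) is at most $CK^{-3}-\delta^2$. By (2.16) and $\sum_aw_{ja}=0$, the left side of (2.3) is at least $e/2-CK^{-3}-C\delta$. Choose $c$ small and then $K$ large. After dividing all vectors by a constant, we have a $d$-chain with margin $e/C$. By Lemma 1, each group has at most $Ce^{-p}$ members. This proves (2.12). ∎

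**Lemma 3.** *Let $n=2$. There is a summable sequence $a_k\ge0$ such that, for all large $k$, all $\|x\|\le D$ and all $g\in\partial_{\varepsilon_k}f(x)$,*
$$-\langle g,x\rangle\le a_k\varepsilon_k+C\varepsilon_k\|g\|.$$

*Proof.* Write $x=(y,s)$ and $\varepsilon=\varepsilon_k\le b/2$. Consider $h=(h_1,h_2)\in\partial f(\bar x)$, where $\bar x=(\bar y,\bar s)$ and $\|\bar x-x\|\le\varepsilon$. Put $M=2+2D/b$.

If $|y|\ge M\varepsilon$, then $\lambda=\bar y/y$ is positive and $|\bar s-\lambda s|\le b$. Thus $\bar x-\lambda x$ is a minimizer, and $\lambda\langle h,x\rangle\ge f(\bar x)\ge0$. Averaging over $h$ gives $\langle g,x\rangle\ge0$.

Suppose that $|y|<M\varepsilon$. Then $-g_1y\le M\varepsilon\|g\|$, while
$$-h_2s\le f(\bar y,\bar s-s)-f(\bar y,\bar s).$$
Put $F=f(\cdot,0)$, and fix $\theta=\nu^l<1$ with $\theta(D+\varepsilon_0)/(1-\theta)\le b$. Convex combinations with points of the segment in (2.11) give
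$$f(\bar y,\bar s-s)\le(1-\varepsilon/b)F\Big(\frac{\bar y}{1-\varepsilon/b}\Big)\le F(\bar y)+C\varepsilon^2,\qquad F(\theta\bar y)\le\theta f(\bar y,\bar s).$$
The function $F(y)-F(\theta y)/\theta$ vanishes at zero and is nondecreasing in $|y|$ on each half-line. Hence, with $m_k=(M+1)\varepsilon_k$ and $\psi_k=(F(m_k)+F(-m_k))/m_k$,
$$-h_2s\le m_k(\psi_k-\psi_{k+l})+C\varepsilon_k^2.$$
The sequence $\psi_k$ is nonnegative and nonincreasing, so $a_k=(M+1)(\psi_k-\psi_{k+l})+C\varepsilon_k$ is summable. Averaging over $h$ completes the proof. ∎

The last lemma supplies the gradients for the counterexample.

**Lemma 4.** *Let $m\ge2$, $d\ge1$, $\mu\ge1$ and $p=1+d(m-1)/2$. Let $e_j>0$ be nonincreasing with $\sum e_j^p<\infty$, and let $U$ be a nonempty open cap of the unit sphere of $R^m$. For all large $j$ one can choose vectors $u_{j1},\dots,u_{jd}\in U$, nonincreasing numbers $\mu_j\ge\mu$, and integers $P_1(j),\dots,P_d(j)\in[0,j]$ with the following properties.*

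*Each $P_a$ has increments 0 or 1 and tends to infinity, and $P_d$ is strictly increasing. For $l\ge j$ and $1\le a,b\le d$, at least one of the following holds:*

(A) *$b=a$, $\mu_lu_{la}=\mu_ju_{ja}$, and $P_c(l)=P_c(j)$ for all $c\le a$;*

(B) *$b=a\ge2$ and $P_{a-1}(l)>P_{a-1}(j)$;*

(C) *$\mu_l\langle u_{lb},u_{ja}\rangle\le\mu_j-e_j$.*

*Proof.* Let $J_N=\{j:2^{-N-1}<e_j\le2^{-N}\}$. For large $N$, a maximal separated subset of $U$ provides disjoint sets $U_1,\dots,U_d$, each of size at least $c2^{N(m-1)/2}$, such that distinct vectors in their union have inner product at most $1-2^{-N}$.

Cut $J_N$ into consecutive *layers* of length $|U_1\times\dots\times U_d|$, the last possibly shorter. Within each layer, let $(u_{j1},\dots,u_{jd})$ run through this product in lexicographic order. Give each of these layers the weight $2^{-N}$. The total weight is at most
$$\sum_N2^{-N}\big(1+C|J_N|2^{-N(p-1)}\big)<\infty.$$
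Let $\mu_j$ be $\mu$ plus the weights of the layer of $j$ and of all later layers. Let $P_a(j)$ count the changes, up to index $j$, of the list $(\text{layer},u_{j1},\dots,u_{ja})$.

If $l$ lies in a later layer than $j$, then $\mu_l\le\mu_j-e_j$, so (C) holds. If the layers agree and $u_{lb}\ne u_{ja}$, then (C) follows from the separation. Otherwise $b=a$. In that case (B) holds if the first $a-1$ entries of the two tuples differ, and the lexicographic order gives (A) if they agree. ∎

## §3. The Algorithm and the Convergence of its Iterates

**Algorithm.**

Parameters: $\varepsilon_0>0$; $\alpha,\beta,\nu\in(0,1)$; and $\varphi:\mathcal E\to(0,\infty)$ with $\varphi(\varepsilon_k)\to0$. Put $T=\{\beta,\beta^2,\dots\}$. Adjoining 1 to $T$ changes nothing below.

Data: $x_0\in R^n$. Start with $i=0$.

Step 1: Put $\varepsilon=\varepsilon_0$.

Step 2: Choose $g\in\partial_\varepsilon f(x_i)$.

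Step 3: If $\|g\|<\varphi(\varepsilon)$, replace $\varepsilon$ by $\nu\varepsilon$ and return to Step 2.

Step 4: Take $t\in T$ with $\beta\varepsilon\le t\|g\|\le\varepsilon$, or $t=\max T$ if there is none. Return to Step 2 unless
$$f(x_i-tg)\le f(x_i)-\alpha t\|g\|^2.\tag{3.1}$$

Step 5: Let $t_i$ be the largest $t\in T$ satisfying (3.1). Put $g_i=g$ and $x_{i+1}=x_i-t_ig_i$. Increase $i$ by one and return to Step 1.

A *run* is any infinite sequence $\{x_i\}$ obtainable in this way.

**Remark.** In [1], $\varphi(\varepsilon)=\varepsilon$, and $g=-\eta$ is the shortest vector of a polytope $Y$. This polytope is first chosen freely in $\partial_\varepsilon f(x_i)$, and is enlarged by a grid search when (3.1) fails. In our counterexample Step 4 never fails, so it is also a run of the algorithm of [1], with $Y=\{g\}$. The grid of [1] can reach distance $\sqrt n\,\varepsilon$ from $x_i$. Parts (1) and (2) below allow this as well: use Lemmas 2 and 3 with $\sqrt n\,\varepsilon_0$ in place of $\varepsilon_0$, which changes only constants.

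**Theorem.** *Fix any $\varepsilon_0,\alpha,\beta,\nu$ as above. The bounds on $\varphi$ below are required only for small $\varepsilon\in\mathcal E$.*

(1) *Let $n\ge3$ and $\varphi(\varepsilon)\ge c\,\varepsilon\log^q(1/\varepsilon)$, where $q>q_n$. Then every run on a convex $f:R^n\to R$ with bounded level sets converges to a minimizer.*

(2) *If $n\le2$, the same conclusion holds for $\varphi(\varepsilon)\ge c\,\varepsilon$.*

(3) *Let $n\ge3$ and $\varphi(\varepsilon)\le C\varepsilon\log^{q_n}(1/\varepsilon)$. Then there are a Lipschitz convex $f:R^n\to R$ with bounded level sets and a run whose accumulation points form a nondegenerate segment.*

*Proof of (1) and (2).* Normalize $\min f=0$, and let $S$ be the set of minimizers. The iterates are bounded, and (3.1) gives
$$\sum_it_i\|g_i\|^2<\infty.\tag{3.2}$$
Let $L$ be a Lipschitz constant of $f$ on a ball containing the $2\varepsilon_0$-neighborhood of the initial level set.

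First, $f(x_i)\to0$. Otherwise (1.1) bounds $\|g\|$ away from zero, uniformly over $i$, small $\varepsilon$ and $g\in\partial_\varepsilon f(x_i)$. Since $\varphi(\varepsilon_k)\to0$, only finitely many radii are then used. Steps 3 and 4 bound $\|g_i\|$ and $t_i$ away from zero, contrary to (3.2). Thus all accumulation points belong to $S$, and we may assume that $S$ is not a single point.

Fix $z$ in the relative interior of $S$. Let $I_k$ be the set of iterations that use radius $\varepsilon_k$ and have $\langle g_i,z-x_i\rangle>0$. By (1.1), both $f(x_i)$ and $\langle g_i,z-x_i\rangle$ are at most $2L\varepsilon_k$ for $i\in I_k$. Summing (3.1) gives $\sum_{i\in I_k}t_i\|g_i\|^2\le2L\varepsilon_k/\alpha$. Consequently, with $\sup\emptyset=0$,
$$W_k:=\sum_{i\in I_k}t_i\langle g_i,z-x_i\rangle\le\frac{2L\varepsilon_k}\alpha\,\sup_{i\in I_k}\frac{\langle g_i,z-x_i\rangle}{\|g_i\|^2}<\infty.\tag{3.3}$$
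Choose orthonormal coordinates with origin $z$ in which (2.11) holds. We claim that $\sum W_k<\infty$.

In case (1), distinguish $\|g_i\|\le k\varepsilon_k$ from $\|g_i\|>k\varepsilon_k$ in (3.3). For large $k$ this gives
$$W_k\le C(E_kk^{-2q}+k^{-2}).$$
Choose $p>p_n$ with $1-1/p<2q$. By Lemma 2, the sum of $E_kk^{-2q}$ over $[K,2K)$ is at most $CK^{1-1/p-2q}\log^2K$. This is summable over dyadic $K$.

In case (2) with $n=2$, Lemma 3 gives $W_k\le C(a_k+\varepsilon_k)$ for large $k$. If $n=1$, then $z$ is interior to $S$. For $h\in\partial f(\bar x)$ and small $|\bar x-x|$, the point $z+\bar x-x$ is a minimizer, so $h(x-z)\ge f(\bar x)\ge0$. Hence $I_k$ is empty for large $k$. The claim follows.

Finally,
$$\|x_{i+1}-z\|^2-\|x_i-z\|^2=2t_i\langle g_i,z-x_i\rangle+t_i^2\|g_i\|^2.$$
The positive parts of these increments are summable, by the claim, (3.2) and $t_i\le1$. So $\|x_i-z\|$ converges. Any two accumulation points are therefore equidistant from each point of the relative interior of $S$, and hence from each point of $S$. As they belong to $S$, they coincide. ∎

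## §4. An Example

This section proves part (3). The run oscillates rapidly across a segment of minimizers while drifting slowly along it. The drift in stage $j$ will be of order $1/(j\log j\log\log j)$.

**1) The function.** Choose $m\ge2$ and $d\ge1$ with $m+d=n$ and $d(m-1)=\lfloor(n-1)^2/4\rfloor$. Write
$$x=(y,\xi,s)\in R^m\times R^{d-1}\times R,\qquad y=(r,w)\in R\times R^{m-1}.$$
Put
$$\zeta=\frac{1-\beta}4,\qquad M=\frac2{1-\beta},\qquad e_j=\frac{(j\log j)^{-1/p_n}}{\log\log j}.$$
Since $p_n>1$, the series $\sum e_j^{p_n}$ converges. Apply Lemma 4 with $\mu=M+1$ and with the cap of angular radius $30^\circ$ about $(-1,0)$. From now on all indices are at least a sufficiently large $j_0$.

Let $\rho_j$ be the largest element of $\mathcal E$ not exceeding $(j!)^{-2}$. Then
$$\rho_{j+1}=o(e_j\rho_j),\qquad\log(1/\rho_j)=O(j\log j).$$
By the hypothesis on $\varphi$, we can choose $\theta_j\in T$ with
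$$\theta_j\asymp(j\log j)^{-q_n},\qquad\varphi(\rho_j)\le\beta\rho_j/\theta_j,\tag{4.1}$$
where $\asymp$ means equality up to constant factors. Put $h_j=\zeta e_j\rho_j$ and $\gamma_j=4^{-d}h_j/6$. For signs $\sigma_j=\pm1$, to be chosen at the end, and $1\le a\le d$, define
$$A_{ja}(x)=\mu_j\langle u_{ja},y\rangle+2^{-P_{a-1}(j)}\xi_{a-1}-2^{-P_a(j)}\xi_a+\mathbf 1_{\{a=d\}}\sigma_j\gamma_js-3\gamma_j.$$
Terms containing $\xi_0$ or $\xi_d$ are omitted. Let
$$f(x)=\max\Big\{r,\ \|w\|,\ -Mr,\ \|x\|-3,\ \sup_{j,a}A_{ja}(x)\Big\}.\tag{4.2}$$
This function is convex, nonnegative and Lipschitz, and has bounded level sets. It vanishes at $(0,0,s)$ for $|s|\le2$.

**2) Its smeared gradients.** Define $\xi^j$ by $\xi^j_a=2^{P_a(j)}4^{-a}h_j$, and put
$$X_j=\{(y,\xi^j,s):\|y\|\le\rho_j,\ |s|\le2\}.$$
On $X_j$ we have $\|x\|<3$. Since the radii at least halve at each stage, we also have there
$$A_{lb}\le C\rho_j+2^{j-l}h_j-\gamma_l\le C\rho_{l+1}-\gamma_l<0\qquad(l<j),\tag{4.3}$$
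$$A_{lb}\le\mu_l\langle u_{lb},y\rangle+h_j/4\qquad(l\ge j).\tag{4.4}$$

Consider a point of $X_j$ with $y=\zeta\rho_ju_{ja}$, and write $Z=\zeta\rho_j\mu_j$. Using $5\gamma_j\le\frac564^{-a}h_j$, we find
$$A_{ja}\ge Z-\tfrac{11}{24}h_j\quad(a=1),\qquad A_{ja}\ge Z+\tfrac{13}6\,4^{-a}h_j\quad(a\ge2).$$
Compare this with the other terms of (4.2), according to the cases of Lemma 4.

- The first four terms, and the $A_{lb}$ with $l<j$, are at most $Z-h_j$.
- In case (C), $A_{lb}\le Z-\frac34h_j$ by (4.4).
- In case (B), the positive $\xi$-term is at least halved, so $A_{lb}\le Z+2\cdot4^{-a}h_j$.
- Case (A) concerns finitely many functions, all with gradient $\nabla A_{ja}$.

Therefore $\nabla A_{ja}$ is a subgradient of $f$ at this point.

If $x\in X_j$, $y$ is within $60^\circ$ of $(1,0)$, and $r\ge\zeta\rho_j/2$, then (4.3) and (4.4) give
$$f(x)=\max\{r,\|w\|\}.\tag{4.5}$$
Take $y=\zeta\rho_j(1,0)$ and $y=\zeta\rho_j(\frac12,\frac{\sqrt3}2v)$, with $v$ any unit vector. We obtain subgradients with $y$-parts $(1,0)$ and $(0,v)$, and with all other parts zero.

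Now let $x\in X_j$ and $\|y\|\le(1-\zeta)\rho_j$. All the points just considered, taken with the same $s$, lie within $\rho_j$ of $x$. Averaging the subgradients for $v$ and $-v$ gives $0\in\partial_{\rho_j}f(x)$. Moreover, there is a $\kappa\in(0,1)$, independent of $j$ and of the signs, such that
$$\Big(z,\ \big((\lambda_{a+1}-\lambda_a)2^{-P_a(j)}\big)_{a<d},\ \lambda_d\sigma_j\gamma_j\Big)\in\partial_{\rho_j}f(x)\tag{4.6}$$
whenever $\lambda\in[0,\kappa]^d$, $z_1\ge0$ and $\|z\|\le\kappa$.

To see this, give $\nabla A_{ja}$ the weight $\lambda_a$. The remaining $y$-part $z-\sum_a\lambda_a\mu_ju_{ja}$ has nonnegative first coordinate and norm $O(\kappa)$. It is therefore a nonnegative combination of $(1,0)$ and some $(0,v)$, with total weight $O(\kappa)$. For small $\kappa$ the weights sum to at most 1, and the rest goes to the zero vector.

**3) The run.** Fix a unit vector $v\in R^{m-1}$. The iterates of stage $j$ lie in $X_j$ and satisfy
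$$y=(r,\pm rv),\qquad(1-3\zeta)\rho_j\le\sqrt2\,r\le(1-\zeta)\rho_j.$$
By (4.5), $f(x)=r$ at these points. A move from such an $x$ to $x^+$ is an iteration of the algorithm provided that

(a) $g=(x-x^+)/\theta_j$ has the form (4.6);

(b) $\|x-x^+\|>\beta\rho_j$;

(c) $f(x)-f(x^+)\ge\|x-x^+\|^2/\theta_j$;

(d) $f(x-\theta_jg/\beta)>f(x)$.

Indeed, choose the zero vector in Step 2 at all radii greater than $\rho_j$, and choose $g$ at radius $\rho_j$. By (b) and (4.1), $g$ passes Step 3, and the trial value in Step 4 is at most $\theta_j$. By convexity, the $t\ge0$ satisfying (3.1) form an interval starting at zero. It contains $\theta_j$ by (c), and excludes $\theta_j/\beta$ by (d). So Step 4 succeeds and Step 5 selects $\theta_j$.

Stage $j$ begins with $\sqrt2\,r=(1-\zeta)\rho_j$. Put $\Delta_j=4\rho_j^2/\theta_j=o(\rho_j)$. As long as $\sqrt2\,r>(1-2\zeta)\rho_j$, make the move
$$r^+=r-\Delta_j,\qquad w^+=\mp r^+v,\qquad\xi^+=\xi^j,\qquad s^+=s-\kappa\theta_j\sigma_j\gamma_j.$$
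Condition (a) holds with all $\lambda_a=\kappa$, because $\rho_j/\theta_j\to0$. Conditions (b) and (c) follow from
$$\beta\rho_j<2r-\Delta_j\le\|x-x^+\|\le2\rho_j.$$
At the point in (d), $\|w\|=(2r-\Delta_j)/\beta-r>r$. Thus (d) holds too. The number of these moves is $\asymp\theta_j/\rho_j$.

The stage ends with one move into $X_{j+1}$:
$$\sqrt2\,r^+=(1-\zeta)\rho_{j+1},\qquad w^+=\pm r^+v,\qquad\xi^+=\xi^{j+1},\qquad s^+=s-\lambda_d\theta_j\sigma_j\gamma_j,$$
where
$$\lambda_1=0,\qquad\lambda_{a+1}=\lambda_a+2^{P_a(j)}(\xi_a^j-\xi_a^{j+1})/\theta_j.$$
We have $0\le\xi_a^{j+1}\le\xi_a^j\le2^j\rho_j$ and $4^j\rho_j/\theta_j\to0$. Hence $\lambda\in[0,\kappa]^d$, and (a) holds. Since $\beta=1-4\zeta$,
$$\|x-x^+\|\ge(1-3\zeta)\rho_j-\rho_{j+1}>\beta\rho_j,$$
which is (b). For (c), note that $\|x-x^+\|^2/\theta_j=O(4^j\rho_j^2/\theta_j)=o(\rho_j)$, whereas $r-r^+\asymp\rho_j$. At the point in (d), the first coordinate is $-(1/\beta-1-o(1))r$. The third term of (4.2) is then $(2/\beta-o(1))r>r$, which proves (d).

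**4) The signs.** During stage $j$, the coordinate $s$ moves monotonically by $-\sigma_jD_j$. The number $D_j$ does not depend on the signs, and since $2q_n+1/p_n=1$,
$$D_j\asymp\frac{\theta_j}{\rho_j}\,\theta_j\gamma_j\asymp\theta_j^2e_j\asymp\frac1{j\log j\,\log\log j}.$$
Thus $D_j\to0$ and $\sum D_j=\infty$, and we may assume that all $D_j\le1$.

Start stage $j_0$ with $s=0$. Take $\sigma_j=-1$ until a stage ends with $s\ge1$, then $\sigma_j=1$ until a stage ends with $s\le-1$, and continue alternately. This keeps $|s|\le2$, as required above.

Along the resulting run $y\to0$ and $\xi\to0$. The coordinate $s$ crosses $[-1,1]$ infinitely often, with increments and overshoots tending to zero. The set of accumulation points is therefore $\{(0,0,s):|s|\le1\}$. This proves part (3). ∎

In particular, on convex functions with bounded level sets, the tolerance $\varepsilon$ of Step 4 in [1] ensures convergence of all runs exactly when $n\le2$. The tolerance $\sqrt{\delta\varepsilon}$ of formula (2.2) in [1] ensures it in every dimension.
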